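# Why Do Transformers Converge on In-Context Recall Tasks? A Short Proof by Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen and Nguyen-Tang (2025) showed that a reparameterized one-layer transformer, trained by normalized gradient descent on a finite sample, approaches the Bayes risk of a noisy in-context recall task at a linear rate. We give a shorter, self-contained proof with the same constants. On every sentence, the loss is a coin-tossing loss that ignores the attention weight, plus a decreasing function of that weight that ignores the label. This identity determines the training trajectory, the excess risk and the out-of-distribution (OOD) predictions. We also shorten the noiseless softmax analysis and prove a noisy softmax bound for a one-parameter variant of the model.

## 1 Introduction

In-context recall asks a model to complete a bigram that it has already met in its input. Take the prompt "Mia wrote to Omar, and the next day she spoke to [?]". The context suggests "Omar", whereas general usage suggests a word such as "the". A good predictor must divide its probability correctly between these two candidates and suppress all other words.

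The main theorem of Nguyen and Nguyen-Tang (2025, Theorem 5.4), cited below as [NN], says that a structured one-layer transformer with linear or ReLU attention learns to do both. Let $\alpha$ be the probability of the generic word, $N$ the vocabulary size and $M$ the sample size. With probability at least $1-\delta$, after $t$ steps of size $\eta$,

$$
L\le L_{\rm Bayes}+\frac{\varepsilon^2}{\min(\alpha,1-\alpha)-\varepsilon}+(N-1)e^{-\eta t},
\qquad \varepsilon=\sqrt{\frac{\ln(2/\delta)}{2M}}. \tag{1}
$$

Their proof computes the logits, expands the empirical loss label by label, and applies a derivative lemma. It then expands the population loss separately and invokes a reverse Pinsker inequality. Most of this work disappears if the predictor's two jobs are separated on a single sentence, before any averaging. The paper is arranged as follows.

- Section 3 treats noiseless linear and ReLU attention as a warmup.
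- Section 4 treats noiseless softmax attention. One formula for the margins replaces the gradient calculations of [NN].
- **Section 5 proves (1), in Lemma 5.1 and Theorem 5.2, using only the definitions of Section 2.** One identity replaces both loss expansions and the derivative lemma. Taylor's formula replaces the reverse Pinsker inequality and recovers a factor of 2 lost in the original argument. The OOD and layer-separation guarantees follow directly, and a perturbation argument gives a softmax version.

Some companion statements in [NN] need corrections, which Appendix D lists.

### 1.1 Related Work

Bietti et al. (2023) study recall with trigger tokens, and Chen et al. (2025) add the generic noise token. The data model, weight matrices, logit formulas and training algorithm used here are due to [NN], as is the two-phase plan in Section 4. We know of no other proof of their theorem. Nacson et al. (2019) analyze normalized gradient descent on separable data, and Huang et al. (2024) apply it to transformers for next-token prediction.

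The closest conceptual precedent is Thrampoulidis (2024). He splits a next-token predictor into a finite component that fits the log-odds of the possible tokens and a diverging component that suppresses the others. He also bounds the excess training loss exponentially along the resulting ray. Ji and Telgarsky (2018) give a related decomposition for logistic regression. Our identity is an exact, sentence-level instance of this idea, and an equivalent averaged expression occurs within the calculations of [NN]. The Taylor expansion of relative entropy is familiar from textbook proofs of Pinsker's inequality.

## 2 Problem Setup

**Notations.** Write $[N]=\{1,\dots,N\}$, and let $e_j$ denote a standard basis vector. For $b,c\in(0,1)$, put
$$\mathrm{KL}(b\|c)=b\ln\frac bc+(1-b)\ln\frac{1-b}{1-c}.$$

**Definition 2.1 (Data model of [NN]).** Fix disjoint nonempty sets $\mathcal Q,\mathcal O\subset[N]$ of triggers and outputs, a noise token $\tau=N+1$, and $\alpha\in[0,1)$. Draw $q\in\mathcal Q$ and $y\in\mathcal O$ uniformly. Then draw $z_{1:H}$ from an arbitrary distribution on sentences that end in $z_H=q$ and satisfy:

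- (I) the bigram $(q,y)$ occurs;
- (II) $\tau$ occurs only directly after $q$, and never if $\alpha=0$;
- (III) every $q$ before position $H$ is followed by $y$ or $\tau$;
- (IV) every other trigger is followed by a token of $\mathcal O$.

An independent coin sets the label $z_{H+1}$ to $\tau$ with probability $\alpha$, and to $y$ otherwise.

As in the proofs of [NN], these conditions also govern the last bigram, so $z_{H-1}\notin\mathcal Q$. We take $z_0$ to be a padding token in $[N]\setminus\mathcal Q$. Call position $h$ *marked* if $(z_{h-1},z_h)=(q,y)$, and let $C\ge1$ be the number of marked positions.

A *test sentence* is obtained by changing each bigram $(q,y)$ to $(q,y_{\rm test})$, where $y_{\rm test}\in[N]\setminus(\mathcal Q\cup\mathcal O)$. None of our logit computations uses $y\in\mathcal O$, so they all apply to test sentences with $y=y_{\rm test}$.

**One-layer transformers.** The embeddings $E(j),\tilde E(j)$ together form an orthonormal family, and $U$ has rows $E(j)^\top$. The token $\tau$ is omitted when $\alpha=0$. The model computes
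$$
x_h=E(z_h)+\tilde E(z_{h-1}),\qquad \phi=V\sum_{h=1}^H\sigma_hx_h,\qquad \xi_A=U\phi,\qquad \xi_F=UF(x_H+\phi).
$$
The weights $\sigma_h$ are the scores $x_H^\top Wx_h$ (linear attention), their positive parts (ReLU attention), or their softmax over $h$.

The prediction is $p=\mathrm{softmax}(\xi)$, where $\xi=\xi_A+\xi_F$. The loss of a labeled sentence is $\ell=-\ln p(z_{H+1})$. The population loss is $L=\mathbb E\,\ell$, and the Bayes risk is $L_{\rm Bayes}=-\alpha\ln\alpha-(1-\alpha)\ln(1-\alpha)$.

**Normalized gradient descent (NGD).** Each step moves a distance $\eta>0$ against the gradient, with no move if the gradient vanishes. A scalar parameter therefore increases by exactly $\eta$ whenever the derivative is negative. For ReLU attention, the derivative at the initial value $0$ is taken from the right.

## 3 Warmup: Linear and ReLU Attention without Noise

In this section and the next, $\alpha=0$, $F=0$, and NGD runs on $L$. Each trigger $k$ has a weight $\lambda_k$, initially zero. We allow either of two regimes.

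- *Tied weights.* All $\lambda_k$ are one parameter, and the distribution is arbitrary. Put $\rho=\eta$.
- *Symmetric triggers*, as assumed in the noiseless proofs of [NN]. The loss conditional on $q=k$ is the same function of $\lambda_k$ for each $k$. Put $\rho=\eta/\sqrt{|\mathcal Q|}$.

In the second regime, equal weights have equal partial derivatives. So in both regimes the weights stay equal, and each increases by $\rho$ when the derivative is negative.

**Theorem 3.1.** *Let $V=I$ and $W=\sum_{k\in\mathcal Q}\lambda_kE(k)\tilde E(k)^\top$, with linear or ReLU attention. Then $\lambda_{k,t}=\rho t$, and on every ordinary or test sentence,*
$$\ell\le\ln\big(1+(N-1)e^{-\rho t}\big)\le(N-1)e^{-\rho t}.$$

*Proof.* For $\lambda_q\ge0$, the attention weight is $\lambda_q$ at marked positions and zero elsewhere. Thus $\xi=C\lambda_qe_y$ and $\ell=\ln(1+(N-1)e^{-C\lambda_q})$. The derivative is negative, so every step adds $\rho$. Now use $C\ge1$. ∎

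## 4 Softmax Attention without Noise

For softmax attention, [NN] take
$$V=sI,\qquad W=\sum_{k\in\mathcal Q}\lambda_kE(k)\Big(\tilde E(k)-\sum_{j\in[N]\setminus\{k\}}\tilde E(j)\Big)^\top,$$
and normalize the gradients in $s$ and in $(\lambda_k)$ separately.

**Theorem 4.1.** *Let $s_0=1+\frac12|\mathcal Q|\ln H$ and $T_0=\lceil |\mathcal Q|\ln H/(2\eta)\rceil$. Assume $\eta T_0\le s_0-\frac12$, which holds whenever $\eta\le\frac12$. Then for $t\ge T_0$,*
$$\lambda_{k,t}=\rho t\ge\frac{\eta t}{|\mathcal Q|},\qquad s_t\ge\frac12+\eta(t-T_0),\qquad L=O(Ne^{-\eta t}).$$
*The implied constant depends only on $H$, $|\mathcal Q|$ and $\eta$.*

The attention is a uniform weight on all positions plus a bonus on the marked ones. Raising the bonus raises every margin, and this fixes the signs of the derivatives. Appendix A gives the proof.

## 5 Learning with Noise

Let $0<\alpha<1$. For linear and ReLU attention, the parameterization of [NN] is
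$$
V=I,\qquad W=\lambda\sum_{k\in\mathcal Q}E(k)\big(\tilde E(k)-E(\tau)\big)^\top,\qquad
F=E(\tau)\sum_{k\in\mathcal Q}\big(\gamma E(k)+\tilde E(k)\big)^\top. \tag{2}
$$

### 5.1 Approximation Capabilities: The Prediction Factorizes

**Lemma 5.1.** *Let $\lambda\ge0$ and $\gamma=\ln\frac a{1-a}$ with $a\in(0,1)$. On every sentence, with $u=C\lambda$,*
$$\xi_A=u\,e_y,\qquad \xi_F=(u+\gamma)\,e_\tau, \tag{3}$$
*and hence*
$$\big(p(y),p(\tau)\big)=\frac{(1-a,\;a)}{1+D},\qquad D=(N-1)(1-a)e^{-u}. \tag{4}$$

*Proof.* The score at position $h$ is $\lambda(\mathbf 1\{z_{h-1}=q\}-\mathbf 1\{z_h=\tau\})$. By (II) and (III), this is $\lambda$ at marked positions and zero elsewhere. So $\phi=u(E(y)+\tilde E(q))$ for both attentions. Since $y,z_{H-1}\notin\mathcal Q$, we have $Fx_H=\gamma E(\tau)$ and $F\phi=uE(\tau)$, which gives (3).

Multiply all the exponentiated logits by $(1-a)e^{-u}$. Those of $y$ and $\tau$ become $1-a$ and $a$, and the other $N-1$ sum to $D$. ∎

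Taking logarithms in (4) gives the identity behind the whole analysis:
$$
\ell=\underbrace{-\mathbf 1\{z_{H+1}=\tau\}\ln a-\mathbf 1\{z_{H+1}=y\}\ln(1-a)}_{\text{does not involve }\lambda}
\;+\underbrace{\ln(1+D)}_{\text{does not involve the label}}. \tag{5}
$$
In particular, $L\to L_{\rm Bayes}$ as $a\to\alpha$ and $\lambda\to\infty$.

### 5.2 Training Dynamics and Generalization from a Finite Sample

**Training algorithm ([NN, Algorithm 1]).** Given $M$ independent labeled sentences, let $\hat\alpha$ be the fraction labeled $\tau$. Fix $\gamma=\hat\gamma=\ln\frac{\hat\alpha}{1-\hat\alpha}$, and run NGD on the empirical loss in $\lambda$, starting from $\lambda_0=0$.

**Theorem 5.2 (Main theorem; [NN, Theorem 5.4]).** *Let $\delta\in(0,1)$, $\mu=\min(\alpha,1-\alpha)$ and $\varepsilon=\sqrt{\ln(2/\delta)/(2M)}<\mu$. With probability at least $1-\delta$, for all $t\ge0$,*
$$L(\lambda_t,\hat\gamma)\le L_{\rm Bayes}+\frac{\varepsilon^2}{\mu-\varepsilon}+(N-1)e^{-\eta t}.$$

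The condition $\varepsilon<\mu$ is implicit in [NN]. Without it, the right side is undefined or eventually falls below the Bayes risk.

*Proof.* Hoeffding's inequality (Lemma C.1) gives $\Pr(|\hat\alpha-\alpha|\ge\varepsilon)\le2e^{-2M\varepsilon^2}=\delta$. Assume from now on that $|\hat\alpha-\alpha|<\varepsilon$. Then $\hat\alpha\in(0,1)$, and (5) applies with $a=\hat\alpha$.

Each training sentence has $\partial_\lambda\ell=-CD/(1+D)<0$, whatever its label. Hence $\lambda_t=\eta t$. Averaging (5) over a fresh sentence and using $C\ge1$,
$$
L(\lambda_t,\hat\gamma)-L_{\rm Bayes}=\mathrm{KL}(\alpha\|\hat\alpha)+\mathbb E\ln(1+D)\le \mathrm{KL}(\alpha\|\hat\alpha)+(N-1)e^{-\eta t}.
$$

The function $b\mapsto\mathrm{KL}(b\|c)$ and its derivative vanish at $b=c$, and its second derivative is $1/(b(1-b))$. By Taylor's formula,
$$\mathrm{KL}(b\|c)=\frac{(b-c)^2}{2\theta(1-\theta)}\quad\text{for some $\theta$ between $b$ and $c$.} \tag{6}$$
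For $(b,c)=(\alpha,\hat\alpha)$, we have $2\theta(1-\theta)\ge\min(\theta,1-\theta)\ge\mu-\varepsilon$. Therefore $\mathrm{KL}(\alpha\|\hat\alpha)\le\varepsilon^2/(\mu-\varepsilon)$. ∎

**Unseen outputs and the roles of the two layers.** Both can be read off Lemma 5.1.

**Corollary 5.3.** *On the same event $|\hat\alpha-\alpha|<\varepsilon$, the following hold after $t$ steps.*

1. *On every test sentence, $|p(y_{\rm test})-(1-\alpha)|$ and $|p(\tau)-\alpha|$ are at most $\varepsilon+(N-1)e^{-\eta t}$.*
2. *If $t\ge\max\{1,\frac1\eta\ln\frac{1-\alpha+\varepsilon}{\alpha-\varepsilon}\}$, then $y$ is the unique maximizer of $\xi_A$, and $\tau$ is the unique maximizer of $\xi_F$.*

*Proof.* By (4), the two probabilities lie within $D\le(N-1)e^{-\eta t}$ of $1-\hat\alpha$ and $\hat\alpha$. For the second claim, $u\ge\eta t>\max(0,-\hat\gamma)$, so both coefficients in (3) are positive. ∎

**Softmax attention.** Nguyen and Nguyen-Tang remark that their analysis extends to softmax attention, but state no algorithm or finite-sample theorem for it. Their softmax parameterization keeps $F$ from (2) and uses
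$$V=sI,\qquad W=\lambda\sum_{k\in\mathcal Q}E(k)\Big(\tilde E(k)-2E(\tau)-\sum_{j\in[N]\setminus\{k\}}\tilde E(j)\Big)^\top.$$
Here (5) holds only approximately. Tying $\lambda$ to $s$ makes the error harmless. We make no claim about training $s$ and $\lambda$ independently on noisy data.

**Theorem 5.4.** *Let $\varepsilon<\mu$ be as in Theorem 5.2. Set $\gamma=\hat\gamma$ and $\lambda=2s+\ln\frac{32H(1+|\hat\gamma|)}{1-\hat\alpha}$. Run NGD on the empirical loss in the single parameter $s$, from $s_0=0$. With probability at least $1-\delta$, for all $t\ge0$, we have $s_t=\eta t$ and*
$$L\le L_{\rm Bayes}+\frac{\varepsilon^2}{\mu-\varepsilon}+Ne^{-\eta t}.$$

Appendix B contains the proof.

## 6 Conclusion

In model (2), the parameter $\gamma$ alone fixes the odds between the two possible labels, while $\lambda$ only moves probability from the other tokens to that pair. Every training sentence therefore pushes $\lambda$ upward, and the only statistical error comes from estimating the bias of a coin. The argument relies on the reparameterization and does not cover the training of unrestricted weight matrices.

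## Appendix A. Missing Proof in Section 4

*Proof of Theorem 4.1.* Write $\lambda=\lambda_q\ge0$. The score is $\lambda$ at marked positions and $-\lambda$ elsewhere. Up to a common factor, every position thus has weight $1$, and the marked positions share an additional weight $w=C(e^{2\lambda}-1)$.

If token $j$ occurs $n_j$ times in $z_{1:H}$, then $\xi_j=s(n_j+w\mathbf 1\{j=y\})/(H+w)$. Consequently,
$$\ell=\ln\Big(1+\sum_{j\ne y}e^{-sm_j}\Big),\qquad m_j=1-\frac{H-n_y+n_j}{H+w}. \tag{7}$$
The sentence contains both $q$ and $y$, so $n_y\ge1$ and all counts are below $H$. Each margin $m_j$ therefore has a positive derivative in $\lambda$, and $m_j>0$ once $w\ge H-1$. It follows that
$$\partial_\lambda\ell<0\ \text{ if } s>0,\qquad\qquad \partial_s\ell<0\ \text{ if } \lambda\ge\tfrac12\ln H.$$

For $t\le T_0$, we have $s_t\ge s_0-\eta T_0\ge\frac12$, and so $\lambda_t=\rho t$. Since $\rho T_0\ge\frac12\ln H$, both parameters increase at every later step. This proves the claims about the iterates.

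Finally, $H+w\ge e^{2\lambda}$ gives $m_j\ge1-2He^{-2\lambda}$. Using $0<s_t\le s_0+\eta t$,
$$\ell\le(N-1)\,e^{-s_t}\exp\big(2H(s_0+\eta t)e^{-2\rho t}\big).$$
The last factor is bounded in $t$, and $e^{-s_t}\le e^{\eta T_0}e^{-\eta t}$. ∎

## Appendix B. Missing Proof in Section 5

*Proof of Theorem 5.4.* Work on the event $|\hat\alpha-\alpha|<\varepsilon$, and let $s\ge0$. Put $G=1+|\hat\gamma|$ and $\kappa=(1-\hat\alpha)/32$, so that $HGe^{-\lambda}=\kappa e^{-2s}$. Primes denote total derivatives in $s$.

**The logits.** Define
$$v_h=U(I+F)x_h=e_{z_h}+\big(\hat\gamma\mathbf 1\{z_h\in\mathcal Q\}+\mathbf 1\{z_{h-1}\in\mathcal Q\}\big)e_\tau.$$
At marked positions this equals $v=e_y+e_\tau$, and everywhere $\|v_h-v\|_\infty\le G$. Since the attention weights sum to one,
$$\xi=\xi^0+R,\qquad \xi^0=sv+\hat\gamma e_\tau,\qquad R=s\sum_{h\text{ unmarked}}\sigma_h(v_h-v).$$
The vector $\xi^0$ is the logit vector of Lemma 5.1 with $u=s$ and $a=\hat\alpha$.

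The scores are $\lambda c_h$, where $c_h=1$ at marked positions and $c_h\in\{0,-1\}$ elsewhere. An unmarked position thus has $\sigma_h\le e^{-\lambda}$ and $|\sigma_h'|=2\sigma_h|c_h-\sum_i\sigma_ic_i|\le4e^{-\lambda}$. Hence
$$\|R\|_\infty\le\kappa se^{-2s}\le\kappa e^{-s},\qquad \|R'\|_\infty\le\kappa(1+4s)e^{-2s}\le4\kappa e^{-s}.$$
Adding $R$ to the logits changes each log-probability by at most $2\|R\|_\infty$.

**The trajectory.** Let $P=1-p(y)-p(\tau)$. By (4), its value at $\xi^0$ is $D/(1+D)\ge\frac12(1-\hat\alpha)e^{-s}=16\kappa e^{-s}$. At $\xi$, therefore, $P\ge16\kappa e^{-2\kappa}e^{-s}>8\kappa e^{-s}$. For either label,
$$\ell'=\langle p-e_{z_{H+1}},\,v+R'\rangle\le-P+2\|R'\|_\infty<0.$$
So $s_t=\eta t$.

**The risk.** By (5) and (6), the logits $\xi^0$ with $s=\eta t$ satisfy the bound of Theorem 5.2. The remainder $R$ adds at most $2\kappa e^{-\eta t}\le e^{-\eta t}$. ∎

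## Appendix C. A Technical Lemma

For completeness, we include the classical change-of-measure proof of the only concentration bound used (Chernoff, 1952; Hoeffding, 1963).

**Lemma C.1.** *Let $\hat\alpha$ be the mean of $M$ independent Bernoulli$(\alpha)$ variables, and let $0<\varepsilon<\min(\alpha,1-\alpha)$. Then $\Pr(|\hat\alpha-\alpha|\ge\varepsilon)\le2e^{-2M\varepsilon^2}$.*

*Proof.* Put $b=\alpha+\varepsilon$. For a binary sequence with mean $r\ge b$, the ratio of its probabilities under biases $\alpha$ and $b$ is
$$\Big(\frac\alpha b\Big)^{Mr}\Big(\frac{1-\alpha}{1-b}\Big)^{M(1-r)}\le e^{-M\,\mathrm{KL}(b\|\alpha)}\le e^{-2M\varepsilon^2}.$$
The first inequality holds because the ratio decreases in $r$, and the second follows from the Taylor identity (6). Summing over these sequences bounds the upper tail by $e^{-2M\varepsilon^2}$. Exchanging zeros and ones bounds the lower tail. ∎

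## Appendix D. Comparison with the Statements in [NN]

**Their Theorem 5.4** is proved here with its printed constants. The reverse Pinsker bound quoted in their Lemma E.2 yields $2\varepsilon^2/(\mu-\varepsilon)$, whereas (6) yields the stated $\varepsilon^2/(\mu-\varepsilon)$. The last line of their Algorithm 1 omits the normalization. We follow their theorem and its proof, which both use NGD.

**Their Theorems 3.2 and 3.3** print the iterate $\eta t/|\mathcal Q|$ and the exponent $\eta t$. For untied weights and symmetric triggers, both should be $\eta t/\sqrt{|\mathcal Q|}$, since the first bound in our Theorem 3.1 is an equality when $C=1$. Tied weights do achieve the exponent $\eta t$.

**Their Theorem 4.2** prints the rate $e^{-t}$. Its proof derives $e^{-\eta t}$ and uses the condition on $\eta$ that our Theorem 4.1 makes explicit. The exponent $\eta t$ cannot be improved, because $m_j\le1$ in (7) and $s_t\le s_0+\eta t$.

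**Their Theorem 5.5** prints an optimization error of order $N^2e^{-2\eta t}$. When $C=1$, identity (4) shows that $1-p(y_{\rm test})-p(\tau)$ has order $Ne^{-\eta t}$ for large $t$, however large $M$ is. Corollary 5.3 has the correct order.
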